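# Latent heat and entropy jumps in short-range glasses with two heat baths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spins at temperature $T$ interact through slow Gaussian couplings kept at temperature $T_J$. The adiabatic steady state is governed by the moment of real order $n=T/T_J$ of the partition function. For an infinite-range model with $n>1$, Allahverdyan, Nieuwenhuizen and Saakian reported first-order transitions in which cooling releases heat while the total entropy rises. We determine how far this effect extends among homogeneous systems, those whose symmetry group acts transitively on the spin configurations. Let $R$ be $T$ times the entropy jump, divided by the latent heat. For every real $n>1$ and every dimension $d\ge2$ we construct nearest-neighbour models with a non-zero latent heat and with $R$ arbitrarily close to any given real number. These models are built for the purpose, and their single-site spaces are large and depend on $n$. For $n\le1$ there is no latent heat. If the high-temperature phase is an exact paramagnet, then $R\le n-2$, and this bound is sharp. In particular, the reported positive jump cannot occur for $1<n\le2$.

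## I. Introduction

The couplings of a spin glass are usually treated as frozen. If they instead move slowly in contact with their own bath, their stationary weight contains the factor $Z(J)^n$ with $n=T/T_J$ [1,2]. The number of replicas then becomes a physical parameter, and it need not be an integer.

Allahverdyan, Nieuwenhuizen and Saakian [3] built a thermodynamics for this steady state and applied it to the spherical $p$-spin model. For $p>2$ and $n>1$ they found a transition from the paramagnet to a glass, with an energy jump $\Delta u<0$ on cooling. They reported that the total entropy jumps upwards, $\Delta s>0$. The ratio

$$R=\frac{T\,\Delta s}{|\Delta u|} \tag{1.1}$$

equals $-1$ at an equilibrium first-order transition, so a positive value is a mark of the second bath. We ask whether such transitions exist with short-range forces, for which $n$, and with which values of $R$.

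Much is known about these moments in mean field. First-order transitions were found for the Sherrington–Kirkpatrick model with $n>2$ [4] and for the random energy model with $n>1$ [5]. Rigorous formulas for real moments are given in [6,7]. On a lattice, an integer $n$ gives a replicated model with a local Hamiltonian; see [8] for a recent related mapping. One can then use reflection positivity [9] or Pirogov–Sinai theory [10]. For non-integer $n$ the weight $Z(J)^n$ is not local, and neither method applies as it stands. We know of no earlier proof of a latent heat at non-integer $n$ in a finite-dimensional Gaussian model with gauge symmetry.

Our main result is a construction of such models for all $n>1$ and $d\ge2$, with $R$ near any prescribed value. Two of its ingredients are borrowed. The bonds resemble random energy models, as in [12], and order competes with disorder as in the Potts model with many states [9,11]. The main new step is a contour argument that needs no local weight and no cluster expansion. As in Zahradník's method [10], we compare partition functions in arbitrary regions with the bulk free energy. Here the comparison comes from Shearer's entropy inequality.

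Section II defines the systems. Section III derives their thermodynamics, proves two general bounds and states the main theorem. Section IV establishes the lattice transition, and Section V finds the attainable jumps. Section VI is a summary, and two calculations are left to the appendices.

## II. Homogeneous systems and their heat baths

Let a compact group act transitively on a compact space of spin configurations $\sigma$, with invariant probability $d\sigma$. Let $\psi(\sigma)\in\mathbb R^m$ be continuous and equivariant under an orthogonal representation of the group. Then $w=|\psi(\sigma)|^2$ is constant. The Hamiltonian is

$$\mathcal H=-J\cdot\psi(\sigma)+\tfrac12T_J|J|^2 . \tag{2.1}$$

We call such a system *homogeneous*. Examples are the Gaussian Edwards–Anderson model, with its gauge group, and the spherical $p$-spin model in its rotation-invariant form. Some restriction of this kind is needed: otherwise integration over $J$ at $n=1$ could leave, for instance, an ordinary Potts model.

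As in [3], the stiffness of the couplings equals $T_J$, and we vary $\beta=1/T$ at fixed $n>0$. The adiabatic limit is taken before the thermodynamic one. Write $\mathbb P,\mathbb E$ for the standard Gaussian law of $J$ and its expectation, and set

$$z(J)=\int d\sigma\,e^{\beta J\cdot\psi(\sigma)-\beta^2w/2},\qquad g(\beta,n)=\ln\mathbb E z^n . \tag{2.2}$$

Our starting point is the adiabatic steady state of [1–3],

$$\nu(d\sigma,dJ)=e^{-g}\,z^{n-1}e^{\beta J\cdot\psi(\sigma)-\beta^2w/2}\,d\sigma\,\mathbb P(dJ). \tag{2.3}$$

Thermal averages at fixed $J$ are written $\langle\cdot\rangle$.

A *cell* is a homogeneous system whose couplings are divided into two groups, $J=(J^0,J^1)$ and $\psi=(\psi^0,\psi^1)$, with both parts equivariant and $\psi^1\ne0$. The subscript $1$ refers to the whole cell. The subscript $0$ refers to the system with the couplings $J^0$ alone, so that $z_0=\mathbb E[z_1|J^0]$. We allow $\psi^0=0$.

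A *block* consists of $M$ copies of a cell and one further spin $j\in\mathbb Z_K$, called the label. The label chooses among $K$ independent sets of the couplings $J^1$:

$$J\cdot\psi=\sum_{i=1}^M\big[J^0_i\cdot\psi^0(\sigma_i)+J^1_i(j)\cdot\psi^1(\sigma_i)\big]. \tag{2.4}$$

A block is again homogeneous.

## III. Two-temperature thermodynamics: general bounds

Let $U=E_\nu\mathcal H$ be the energy and $S=S_\sigma+S_J$ the entropy of (2.3). Differentiation and Gaussian integration by parts give

$$E_\nu\,J\cdot\psi=\beta w+\frac{\partial_\beta g}{n},\qquad E_\nu|J|^2=m+n\beta E_\nu\,J\cdot\psi,\qquad E_\nu\ln z=\partial_ng .$$

Hence $U=U_{pm}-\Lambda$ and $S=S_{pm}+\Sigma$, where

$$\Lambda=\frac{\partial_\beta g}{2n}=\frac{(n-1)\beta}{2}E_\nu|\langle\psi\rangle|^2,\qquad \Sigma=g-(n-1)\partial_ng+(n-2)\beta\Lambda . \tag{3.1}$$

The terms $U_{pm}=(mT_J-\beta w)/2$ and $S_{pm}=\frac m2\ln 2\pi e+(n-1)\beta^2w/2$ are smooth. Apart from the contribution of free couplings, they are the paramagnetic values of [3].

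Consider a sequence of systems of size $\mathcal N\to\infty$, with $w/\mathcal N$ constant and $g/\mathcal N$ convergent. Take the differences of $-\Lambda/\mathcal N$ and of $\Sigma/\mathcal N$ between $\beta_+>\beta_c$ and $\beta_-<\beta_c$. The jumps $\Delta u$ and $\Delta s$ are the limit points of these differences as $\mathcal N\to\infty$ and then $\beta_\pm\to\beta_c$. Our assertions hold for every such limit point. We call the high-temperature phase an *exact paramagnet* if $\Lambda/\mathcal N$ and $\Sigma/\mathcal N$ tend to zero for $\beta$ just below $\beta_c$.

Two tools will be used repeatedly. First, $g+n\beta^2w/2$ is jointly convex in $(n,n\beta)$, by Hölder's inequality. Limits of gradients of convex functions are subgradients of the limit. This gives the following rule.

**(C)** Suppose $g/\mathcal N$ converges near a point to the maximum of two smooth functions. Then every limit of its gradients, taken at points tending to that point, is a convex combination of the gradients of the functions that attain the maximum there.

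Second, for independent $X_j\ge0$ and $t\ge1$, Rosenthal's inequality [15] states that

$$\mathbb E\Big(\sum X_j\Big)^t\le C_t\Big[\sum\mathbb EX_j^t+\Big(\sum\mathbb EX_j\Big)^t\Big], \tag{3.2}$$

with $C_t$ locally bounded. Each term in the bracket is also a lower bound for the left side. Apply this to the sum over labels, conditionally on $J^0$. For a block with $K=\lceil e^{M\lambda}\rceil$ and $\lambda>0$ we obtain

$$M^{-1}g_{\rm block}(\beta,t)=\max\{g_0(\beta,t),\ g_1(\beta,t)-(t-1)\lambda\}+O(1/M). \tag{3.3}$$

**Theorem 1.** *Consider sequences of homogeneous systems as above.*

*(a) If $0<n\le1$, then $\Delta u=0$ at every temperature.*

*(b) If $n>1$ and the high-temperature phase is an exact paramagnet, then $T\Delta s\le(n-2)|\Delta u|$. The constant $n-2$ cannot be lowered.*

*Proof.* For (a) we use a log-concavity argument that is known for quenched systems [13]. Put $X=J\cdot\psi(\sigma)$. Then

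$$0\le\partial_\beta E_\nu X=E_\nu\big[\langle X^2\rangle-\langle X\rangle^2\big]+n\,{\rm Var}_\nu\langle X\rangle\le{\rm Var}_\nu X .$$

By homogeneity, the law of $X$ given $\sigma$ does not depend on $\sigma$. Given $\sigma$, the density of $J$ relative to $\mathbb P$ is log-concave, because $\ln z$ is convex and $n\le1$. The Brascamp–Lieb variance inequality [14] gives ${\rm Var}_\nu X\le w$. Thus $|\partial_\beta\Lambda|\le w/2$, which excludes a jump.

For (b), $g$ is convex in $n$ and vanishes at $n=1$. Therefore $g\le(n-1)\partial_ng$, and (3.1) gives $\Sigma\le(n-2)\beta\Lambda$ with $\Lambda\ge0$. This proves the bound. Sharpness is shown in Section V A. ∎

The high-temperature phase in [3] is an exact paramagnet. The inequality $\Delta s>0$, stated there for the whole line $n>1$, therefore cannot hold when $n\le2$. Nevertheless, other systems show the effect throughout the range left open by (a).

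**Theorem 2.** *Let $d\ge2$, let $n>1$ and $R_*$ be real, and let $\varepsilon>0$. There is a homogeneous, translation-invariant, nearest-neighbour model on the tori $(\mathbb Z/L\mathbb Z)^d$, with a compact single-site space independent of $L$, that has a transition with*

$$\Delta u<0,\qquad |R-R_*|<\varepsilon$$

*in the limit $L\to\infty$. If $-1\le R_*\le n-2$, the single-site space can be taken finite.*

The next two sections prove this theorem.

## IV. Adiabatic statics on the lattice

### A. The model

Fix $d\ge2$, $n>1$, a cell and a value $\beta_*>0$. Put $\delta=g_1-g_0$, which is positive by Jensen's inequality. Assume that $\delta'=\partial_\beta\delta(\beta_*,n)>0$, that is, $\Lambda_1>\Lambda_0$ at $\beta_*$. Set

$$K=\big\lceil e^{M\delta(\beta_*,n)/(n-1)}\big\rceil . \tag{4.1}$$

The torus has $N=L^d$ sites and a set $\mathcal E$ of $dN$ bonds, oriented along the positive axes. Each site carries a spin $\tau_x\in\mathbb Z_q$. Each bond $e=(x,y)$ carries a block, whose couplings $J^1$ are selected by the two site spins as well as by the label:

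$$J\cdot\psi=\sum_{e=(x,y)}\sum_{i=1}^M\big[J^0_{e,i}\cdot\psi^0(\sigma_{e,i})+J^1_{e,i}(\tau_x,\tau_y,j_e)\cdot\psi^1(\sigma_{e,i})\big]. \tag{4.2}$$

Assigning the spins of each bond to its first endpoint makes this a nearest-neighbour model. It is homogeneous, because a shift of any $\tau_x$ or $j_e$ only permutes couplings. Jumps will be measured per bond.

**Theorem 3.** *Under these assumptions, for every $\varepsilon>0$ there is a $q$ such that, for all sufficiently large $M$, the model (4.2) has a transition at some $\beta_c$ with $\Delta u<0$ and*

$$|\beta_c-\beta_*|<\varepsilon,\qquad \Big|\frac{\Delta u}M+\Lambda_1-\Lambda_0\Big|<\varepsilon,\qquad \Big|\frac{\Delta s}M-(\Sigma_1-\Sigma_0)\Big|<\varepsilon .$$

*The cell quantities are evaluated at $(\beta_*,n)$. Both $q$ and $M$ stay fixed as $L\to\infty$.*

For example, take $\psi^0=0$ and let the cell be a large spherical $p$-spin system just below the temperature at which it leaves the paramagnet. Whatever its jumps per spin are at that transition, a model on the square lattice reproduces them to any accuracy.

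In the proof, $C$ denotes constants that depend only on $n$ and $d$. The symbol $o(1)$ refers to $M\to\infty$ at fixed $q$. It is uniform in $L$ and on compact intervals of the variable $h$ defined by

$$\beta=\beta_*+\frac h{M\delta'} .$$

### B. Open and closed bonds

For one bond and a pair $c\in\mathbb Z_q^2$ of site spins, define

$$Y=\prod_{i=1}^M e^{-g_0/n}z_0(J^0_i),\qquad W(c)=\frac1K\sum_j\prod_{i=1}^M e^{-g_0/n}z_1\big(J^0_i,J^1_i(c,j)\big).$$

Then $\mathbb EY^n=1$. Given $J^0$, the $W(c)$ are independent and have mean $Y$. Summing out the bond spins gives $g=dN(Mg_0+f)$, where

$$f(h)=\frac1{dN}\ln\mathbb EZ^n,\qquad Z=q^{-N}\sum_\tau\prod_{e=(x,y)}W_e(\tau_x,\tau_y). \tag{4.3}$$

Call a bond *closed* if $Y/2\le W(c)\le2Y$ for all $c$, and *open* otherwise. Let $\omega$ be the indicator that it is open. Let $W^{(1)}\ge W^{(2)}$ be the two largest of the $W(c)$, and write $\|\cdot\|_n$ for the norm in $L^n(\mathbb P)$. Appendix A proves the following estimates.

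**Lemma 1.** *For large $M$, the moment $v(h)=\mathbb EW(c)^n$ satisfies*

$$\max(1,e^h/2)\le v(h)\le C(1+e^h).$$

*Moreover,*

$$\|n\,\partial_hW(c)-\omega W(c)\|_n=o(1),\qquad \|\omega W^{(2)}\|_n=o(1). \tag{4.4}$$

Thus a closed bond hardly affects its site spins, while an open bond nearly fixes both of them.

We shall sometimes give each bond its own parameter $h_e$. Put $y_e=n\,\partial\ln Z/\partial h_e$. When all $h_e$ equal $h$, define under $\nu$

$$\rho=E_\nu\omega_e,\qquad \kappa=\frac{I(\tau;J)}N,\qquad \eta=S(\tau_x|J),$$

where $I$ is mutual information and $S(\cdot|\cdot)$ is conditional Shannon entropy. By symmetry $\tau$ is uniform under $\nu$, and all bonds are equivalent.

**Lemma 2.** *We have $E_\nu|y_e-\omega_e|=o(1)$, and hence $f'=\rho+o(1)$. Also*

$$\kappa\le2d\rho\ln q+C,\qquad \eta\le(1-\rho+o(1))\ln q+C. \tag{4.5}$$

*Proof.* Fix the couplings outside $e$. Let $\pi(c)$ be the Gibbs law of the endpoint spins with $e$ removed. The conditional law of $(J_e,c)$ is

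$$\frac{\pi(c)W(c)\big(\sum\pi W\big)^{n-1}}{\mathbb E\big(\sum\pi W\big)^n}\,\mathbb P(dJ_e).$$

The denominator is at least $\mathbb EY^n=1$. By Hölder's inequality, every $G(J_e,c)\ge0$ therefore satisfies

$$E_\nu G\le\|W^{(1)}\|_n^{n-1}\sum_c\|W(c)G(\cdot,c)\|_n .$$

The choice $G=|n\,\partial_h\ln W(c)-\omega|$ and (4.4) prove the first assertion.

Next let $G$ be the indicator that $e$ is open and $c$ is not the maximizer of $W$. By (4.4) this event has probability $o(1)$. So $\tau_x$ can be guessed from $J$ with error probability at most $1-\rho+o(1)$, and Fano's inequality bounds $\eta$.

Finally, suppose all bonds at $x$ are closed. Given $J$ and the other site spins, every value of $\tau_x$ then has probability at most $4^{2d}/q$. Consequently

$$S(\tau|J)\ge\sum_xS(\tau_x|\tau_{\ne x},J)\ge N[(1-2d\rho)\ln q-C],$$

which bounds $\kappa$. ∎

### C. Free and pinned boundaries

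Put $Q=q^{n-1}$. For a set $A$ of bonds, let $V(A)$ be the set of their endpoints. Let $Z_A^X$ be the average of $\prod_{e\in A}W_e$ over the site spins, with those in the set $X$ held fixed. By symmetry,

$$F^X(A)=\mathbb E(Z_A^X)^n$$

does not depend on the fixed values. We omit $X$ when it is empty. The function $F^X$ is multiplicative over disjoint bond sets whose common sites all lie in $X$. For disjoint $A,B$ and for $X\subset X'$ we also have

$$F(A)\ge1,\qquad F(A)F(B)\le F(A\cup B),\qquad Q^{-|X'|}F^{X'}(A)\le Q^{-|X|}F^X(A). \tag{4.6}$$

The first inequality is Jensen's inequality given $J^0$. For the second, shift the site indices of the couplings in $A$ alone by a uniform element of $\mathbb Z_q^N$. This preserves $\mathbb P$, and the average of $Z_{A\cup B}$ over the shift is $Z_AZ_B$, so Jensen's inequality applies again. The third follows from $(\sum x_i)^n\ge\sum x_i^n$, applied to the sum over the spins in $X'\setminus X$.

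**Lemma 3.** *Let $\alpha,\alpha'$ be disjoint bond sets with parameter $h$. The parameters of the other bonds are arbitrary. For large $M$,*

$$\mathbb E[Z^n;\ \alpha\text{ open},\ \alpha'\text{ closed}]\le2^{n(|\alpha|+|\alpha'|)}\,v(h)^{|\alpha|}\,Q^{-|V(\alpha)|}F^{V(\alpha)}\big(\mathcal E\setminus(\alpha\cup\alpha')\big). \tag{4.7}$$

*Proof.* On each bond of $\alpha'$, bound $W$ by $2Y$ and integrate. For an open bond and numbers $G(c)\ge0$, use

$$\sum_cW(c)G(c)\le\Big(\sum_cW(c)^nG(c)^n\Big)^{1/n}+W^{(2)}\sum_cG(c).$$

By Lemma 1 this gives $\mathbb E\,\omega(\sum_c W(c)G(c))^n\le2^nv\sum_cG(c)^n$. Apply this to the bonds of $\alpha$ one at a time.

The resulting sum over $(c_e)_{e\in\alpha}$ has one non-zero term for each of the $q^{|V(\alpha)|}$ configurations on $V(\alpha)$. Each term has expectation $q^{-n|V(\alpha)|}F^{V(\alpha)}(\mathcal E\setminus(\alpha\cup\alpha'))$. ∎

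The next lemma takes the place of a cluster expansion. It holds for regions of any shape.

**Lemma 4.** *Let all bonds have parameter $h$. For any partition $\mathcal E=A\cup B$, with $\Gamma=V(A)\cap V(B)$,*

$$\ln F(B)\le f|B|+(n-1)\kappa|\Gamma|, \tag{4.8}$$

$$\ln\big[Q^{-|\Gamma|}F^\Gamma(A)\big]\le f|A|-(n-1)\Big(\frac{\ln q}{2d}-\eta\Big)|\Gamma|. \tag{4.9}$$

*Proof.* We use Shearer's inequality in the following form [16]. Suppose a family of coordinate sets covers every coordinate exactly $r$ times. Then the relative entropies of the corresponding marginals, with respect to a product measure, sum to at most $r$ times the full relative entropy.

Let $D(J_A|\tau_X)$ be the mean relative entropy, with respect to $\mathbb P$, of the $\nu$-law of $J_A$ given $\tau_X$. Apply Shearer's inequality to the images of a set under translations and permutations of the axes. This yields

$$D(J_A|\tau)\le\frac{|A|}{dN}D(J|\tau),\qquad I(\tau_X;J)\le\kappa|X|. \tag{4.10}$$

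Take any bond set $A$ and any $X\subset V(A)$. Put

$$I_A^X=I(\tau_{V(A)\setminus X};J_A|\tau_X),\qquad \bar w=E_\nu\ln W_e(\tau_x,\tau_y).$$

Condition on $\tau_X$ and use the Gibbs variational principle twice, with marginals of $\nu$ as trial laws:

$$\ln F^X(A)\ge nE_\nu\ln Z_A^X-D(J_A|\tau_X),\qquad E_\nu\ln Z_A^X\ge|A|\bar w-I_A^X .$$

By the chain rule and convexity,

$$D(J_A|\tau_X)+I_A^X=D(J_A|\tau_{V(A)})\le D(J_A|\tau).$$

For $A=\mathcal E$ and $X=\emptyset$ all these relations are equalities. Hence $n\bar w-D(J|\tau)/(dN)=f+(n-1)\kappa/d$. With (4.10) we get, for every $A$ and $X\subset V(A)$,

$$\ln F^X(A)\ge f|A|+(n-1)\big(\kappa|A|/d-I_A^X\big). \tag{4.11}$$

For either part of the partition, counting half-bonds gives

$$|V(A)|-\frac{|A|}d=\sum_{x\in\Gamma}\Big(1-\frac{\deg_Ax}{2d}\Big)\le\Big(1-\frac1{2d}\Big)|\Gamma|. \tag{4.12}$$

Since $I_A^\emptyset\le\kappa|V(A)|$, Eqs. (4.11) and (4.12) give $\ln F(A)\ge f|A|-(n-1)\kappa|\Gamma|$. Now (4.8) follows from $F(A)F(B)\le F(\mathcal E)$.

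For the pinned bound, the chain rule and (4.10) give

$$I_B^\Gamma\le I(\tau_{V(B)};J)-I(\tau_\Gamma;J)\le\kappa|V(B)|-(\ln q-\eta)|\Gamma| .$$

Insert this in (4.11), and use (4.12) for $B$ together with $\kappa\le\ln q$. The result is

$$\ln F^\Gamma(B)\ge f|B|+(n-1)\Big(\frac{\ln q}{2d}-\eta\Big)|\Gamma| .$$

By (4.6), $Q^{-|\Gamma|}F^\Gamma(A)F^\Gamma(B)\le F(\mathcal E)$. This proves (4.9). ∎

### D. Contours

A site is *mixed* if it touches both an open and a closed bond. Two sites are $*$-adjacent if their $\ell^\infty$ distance is one. A *contour* is a $*$-connected component of the mixed sites. Its *size* is one plus its $\ell^\infty$ diameter, so a contour of size $r$ has at least $r$ sites.

**Lemma 5.** *Let $L\ge8$ and $1\le\ell\le L/4$. To every bond configuration $\omega$ one can assign a configuration $\hat\omega$ with the following properties.*

1. *Its mixed sites are exactly the sites of the contours of $\omega$ of size at least $\ell$.*
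2. *It agrees with $\omega$ on every bond touching those sites.*
3. *It differs from $\omega$ on at most $d\sum_\gamma({\rm size}\,\gamma)^d$ bonds, where the sum runs over the contours of size less than $\ell$.*

*Proof.* We use the following fact [17]. If $\gamma\subset\mathbb Z^d$, $d\ge2$, is finite and $*$-connected, then the sites that are $*$-adjacent to $\gamma$ and lie in the infinite nearest-neighbour component of $\mathbb Z^d\setminus\gamma$ form a nearest-neighbour connected set.

A contour $\gamma$ of size less than $\ell$ lifts to $\mathbb Z^d$, together with its neighbourhood. The connected set just described contains no mixed site. All bonds touching it therefore have the same state.

Let $\bar\gamma$ be the complement of the infinite component. Give that state to all bonds with both ends in $\bar\gamma$; the bonds leaving $\bar\gamma$ already have it. No site of $\bar\gamma$ is now mixed, and nothing has changed at the other sites.

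Any other contour lies either inside $\bar\gamma$ or outside it. Indeed, two of its $*$-adjacent sites are joined by a path within a unit cube, and that cube avoids $\gamma$. A contour inside $\bar\gamma$ is also small, because $\bar\gamma$ lies in the bounding box of $\gamma$. Repeat the operation until no small contour is left. ∎

### E. The width of the transition

Put $h_0=d^{-1}\ln Q$. Sum (4.7) over all partitions $\mathcal E=\alpha\cup\alpha'$, and use $|V(\alpha)|\ge|\alpha|/d$. This bounds $f$ from above. The inequality $F(\mathcal E)\ge\max(1,Q^{-N}v^{dN})$, from (4.6), bounds it from below. On compact intervals of $h\ge0$ and for large $M$ we obtain

$$|f(h)-\max(0,h-h_0)|\le C_0, \tag{4.13}$$

where $C_0$ depends only on $n$ and $d$.

We choose the constants in the following order.

1. Fix $0<\theta\le1/(20d^2)$ and put $H=3C_0/\theta$.
2. Fix $\zeta\in(0,1)$ with $2\sum_{r\ge1}r^d\zeta^r\le\theta/4$.
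3. Take $q$ large, and in particular such that $h_0\ge H+1$.
4. Take $M$ large enough for the preceding estimates to hold on $|h-h_0|\le H+1$.

By (4.13), $f'<\theta$ somewhere in $[h_0-H,h_0]$, and $f'>1-\theta$ somewhere in $[h_0,h_0+H]$. So there are points $h_1<h_2$ in $[h_0-H,h_0+H]$, depending on $L$, such that

$$f'(h_1)=\theta,\qquad f'(h_2)=1-\theta,\qquad \theta\le f'\le1-\theta\ \text{ on }[h_1,h_2]. \tag{4.14}$$

**Lemma 6.** *As $L\to\infty$, $h_2-h_1=O(L^{-d})$.*

This is the usual width of a first-order transition in a periodic box [18].

*Proof.* Put $h=(h_1+h_2)/2$ and $\Delta=(h_2-h_1)/2\le H$. The measure $\nu$ and the states of the bonds refer to this $h$. Fix $\ell\le L/4$.

*Step 1: the cost of the large contours.* Let $A$ be a possible set of open bonds of $\hat\omega$. Let $B$ be its complement and $\Gamma=V(A)\cap V(B)$. Let $\alpha\subset A$ and $\alpha'\subset B$ consist of the bonds touching $\Gamma$, so that $|\alpha|+|\alpha'|\le2d|\Gamma|$. On the event $\hat\omega=A$, the bonds of $\alpha$ are open and those of $\alpha'$ are closed.

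Define $Z^\sharp$ by giving the parameter $h_2$ to $A\setminus\alpha$, the parameter $h_1$ to $B\setminus\alpha'$, and the parameter $h$ to $\alpha\cup\alpha'$. The bonds of $B\setminus\alpha'$ touch no site of $V(A)$. Lemma 3 and the bound $v(h)\le Cv(h_2)$ therefore give

$$\mathbb E[(Z^\sharp)^n;\hat\omega=A]\le e^{C|\Gamma|}\,Q^{-|V(\alpha)|}\,v(h_2)^{|\alpha|}F_{h_2}^{V(\alpha)}(A\setminus\alpha)\,F_{h_1}(B\setminus\alpha').$$

Here $v(h_2)^{|\alpha|}F_{h_2}^{V(\alpha)}(A\setminus\alpha)=F_{h_2}^{V(\alpha)}(A)$, and $\Gamma\subset V(\alpha)$. By (4.6), the right side is at most

$$e^{C|\Gamma|}\,Q^{-|\Gamma|}F_{h_2}^\Gamma(A)\,F_{h_1}(B).$$

Lemma 2 and (4.14) give

$$\kappa(h_1)+\eta(h_2)\le(4d+2)\theta\ln q+C\le\frac{\ln q}{4d}+C .$$

Apply (4.8) at $h_1$ and (4.9) at $h_2$. We conclude that

$$\mathbb E[(Z^\sharp)^n;\hat\omega=A]\le e^{f(h_2)|A|+f(h_1)|B|-b|\Gamma|},\qquad b=\frac{n-1}{4d}\ln q-C. \tag{4.15}$$

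*Step 2: counting.* If $\Gamma$ is empty, there are two choices of $A$. Otherwise $A$ is determined by $\Gamma$ and the states of the bonds touching it. At most $(3^de)^k$ $*$-connected sets of $k$ sites contain a given site, and every component of $\Gamma$ has at least $\ell$ sites. For large $q$ this gives

$$\sum_Ae^{-b|\Gamma|/2}\le2\exp\Big[N\sum_{k\ge\ell}\big(12^de^{1-b/2}\big)^k\Big]\le2e^{N\zeta^\ell}. \tag{4.16}$$

We also take $q$ so large that $b/2\ge2dH+1$.

*Step 3: comparison with the steady state.* Now regard $A$, $B$, $\Gamma$ and $Z^\sharp$ as functions of $J$, through $\hat\omega$. Define

$$\Xi=n\ln\frac{Z^\sharp}Z+[f(h)-f(h_2)]\,|A|+[f(h)-f(h_1)]\,|B|+\frac b2|\Gamma| .$$

Equations (4.15) and (4.16) state that $E_\nu e^\Xi\le2e^{N\zeta^\ell}$. By Jensen's inequality, $E_\nu\Xi\le N\zeta^\ell+\ln2$.

The function $\ln Z$ is convex in $(h_e)$, apart from deterministic one-bond normalizations whose second derivatives are $O(1/M)$. Therefore

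$$n\ln\frac{Z^\sharp}Z\ge\sum_e(h_e-h)y_e-o(1)\,\Delta\,dN,$$

and

$$\sum_e(h_e-h)y_e\ge\Delta\Big(|A|-2d|\Gamma|-\sum_e|y_e-\hat\omega_e|\Big).$$

By (4.14), both $f(h)-f(h_2)+\Delta$ and $f(h)-f(h_1)$ are at least $\theta\Delta$.

Let $p_r$ be the $\nu$-probability that a given site lies in a contour of size at least $r$. Then $E_\nu|\Gamma|=Np_\ell$. By Lemma 5, the mean fraction of bonds with $\hat\omega_e\ne\omega_e$ is at most $\sum_{r<\ell}r^dp_r$. Lemma 2 controls $|y_e-\omega_e|$. For large $M$, independently of $L$ and $\ell$, we arrive at

$$p_\ell+d\Delta\Big(\frac\theta2-\sum_{r<\ell}r^dp_r\Big)\le\zeta^\ell+\frac{\ln2}N . \tag{4.17}$$

*Step 4: induction on the size.* Let $\ell_*$ be the largest integer with $\zeta^{\ell_*}\ge1/N$. For large $L$ we have $1\le\ell_*\le L/4$.

Suppose that $\ell\le\ell_*$ and that $p_r\le2\zeta^r$ for all $r<\ell$; for $\ell=1$ there is nothing to assume. By the choice of $\zeta$, the bracket in (4.17) is at least $\theta/4$. Hence

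$$p_\ell+\frac{d\theta\Delta}4\le2\zeta^\ell,$$

and the induction continues. At $\ell=\ell_*$ it gives $\Delta\le8/(d\theta\zeta N)$. ∎

### F. The jumps

We can now prove Theorem 3. Adding a bond multiplies $F$ by a factor between $1$ and $\mathbb E(W^{(1)})^n$. Cutting the torus into boxes therefore shows that $f$ has a limit $f_\infty$ as $L\to\infty$.

The functions $f$ become convex after adding one smooth function that does not depend on $L$. By Lemma 6, $h_1$ and $h_2$ tend to a common point $h_c$ along a subsequence. Hence

$$f_\infty'(h_c-)\le\theta,\qquad f_\infty'(h_c+)\ge1-\theta .$$

Since $f'=\rho+o(1)$, the jump $\Theta$ of $f_\infty'$ at $h_c$ lies between $1-2\theta$ and $1+o(1)$. The corresponding inverse temperature is $\beta_c=\beta_*+O(1/M)$. By (3.1),

$$\Delta u=-\Theta M\,\frac{\delta'}{2n}=-\Theta M(\Lambda_1-\Lambda_0). \tag{4.18}$$

For the entropy we also need the derivative in $n$, taken at fixed $K$. For any order $t>1$,

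$$q^{-(t-1)N}(\mathbb EW^t)^{dN}\le\mathbb EZ^t\le(\mathbb EW^t)^{dN}.$$

So, as $M\to\infty$, the function $g/(dNM)$ converges uniformly in $L$ to the maximum in (3.3), with $\lambda=\delta(\beta_*,n)/(n-1)$. Its $\beta$-derivative at order $n$ is exactly $\partial_\beta g_0+\delta'f'(h)$. Since $\delta'\ne0$, this fixes the convex combination in rule (C). Uniformly in $L$ and in $|h-h_0|\le H+1$, we thus have

$$\frac{\partial_ng}{dNM}=\partial_ng_0+f'(h)\Big(\partial_n\delta-\frac\delta{n-1}\Big)+o(1).$$

The limit of $g/(dN)$ is continuous at $\beta_c$. Equation (3.1) now gives

$$\frac{\Delta s}M=\Theta(\Sigma_1-\Sigma_0)+o(1). \tag{4.19}$$

Since $\theta$ can be taken arbitrarily small, Theorem 3 follows. ∎

## V. The attainable jumps

Fix $n>1$ and $\beta=\beta_*$. To a system assign the vector $\mathbf v=(\beta\Lambda,\Sigma)$, and to a cell the vector $\mathbf v_1-\mathbf v_0$. These vectors add when independent cells are joined into one.

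By Theorem 3, the slope of any cell vector with positive first component can be approximated by the ratio $R$ of a lattice transition. It remains to find which slopes occur.

### A. Ordering out of the paramagnet

Take $\psi^0=0$, and let the cell be one spin with $k$ states in a random field:

$$z=\frac1k\sum_{i=1}^ke^{\sqrt x J_i-x/2},\qquad x=\beta^2w .$$

All positive and negative moments of $z$ are bounded uniformly in $k$. Both $z-1$ and $\partial_\beta z$ have mean zero and are $O(k^{-1/2})$ in every $L^r$. Taylor's formula at $z=1$ therefore gives

$$g=\frac{n(n-1)}{2k}(e^x-1)+O(k^{-3/2}),$$

with the same error after one differentiation in $\beta$ or in $n$. By (3.1), $\Lambda>0$ and

$$\lim_{k\to\infty}\frac\Sigma{\beta\Lambda}=n-2-(n-1)\frac{1-e^{-x}}x . \tag{5.1}$$

As $x$ runs over $(0,\infty)$, the right side covers the interval $(-1,n-2)$. This proves Theorem 2 for $-1\le R_*\le n-2$, with finite spin spaces.

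Now form a single block from this cell, with $\lambda=g_1(\beta_*,n)/(n-1)$, and let $M\to\infty$. By (3.3) and (C), the block is an exact paramagnet for $\beta<\beta_*$. At $\beta_*$ its jumps per cell are $\Delta u=-\Lambda$ and $\Delta s=\Sigma$. By (5.1), the constant in Theorem 1(b) is sharp.

### B. Competing orders

To go beyond the slope $n-2$, we need couplings whose addition destroys an existing order. For a system with several groups of couplings, we list the groups that are present as subscripts.

**Lemma 7.** *For every $n>1$ and $\beta>0$ there is a homogeneous system with three equivariant groups of couplings $o,a,b$ such that*

$$g_{oab}-g_{ob}<g_{oa}-g_o . \tag{5.2}$$

The proof is in Appendix B. Inequality (5.2) is a failure of a correlation inequality of Ginibre's type. As in Sylvester's work on such inequalities [19], the spins used have a non-abelian symmetry.

By (5.1) there are two systems with linearly independent vectors $\mathbf v'$ and $\mathbf v''$. Adjoin $k_0$ independent copies of each to the system of Lemma 7, and put all their couplings in group $a$. Both sides of (5.2) increase by the same amount, so the inequality persists. Choose $\lambda$ with

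$$g_{oab}-g_{ob}<(n-1)\lambda<g_{oa}-g_o .$$

Jensen's inequality shows that $\lambda>0$.

Form a block of $M'$ copies of this system, with $\lceil e^{M'\lambda}\rceil$ labels selecting the $a$-couplings. Regard the whole block as a new cell. Its couplings $J^0$ are those of the groups $o$ and $a$, and its couplings $J^1$ are those of group $b$.

Apply (3.3) twice, without and with group $b$. In a neighbourhood of $(\beta_*,n)$, the new cell satisfies, as $M'\to\infty$,

$$\frac{g_0}{M'}\to g_{oa}-(t-1)\lambda,\qquad \frac{g_1}{M'}\to g_{ob} .$$

In other words, the label is frozen without the $b$-couplings and is released by them.

The derivatives converge by (C), and a term proportional to $t-1$ contributes nothing to (3.1). The vector of the new cell, divided by $M'$, therefore tends to

$$\mathbf v_{ob}-\mathbf v_{oa}-k_0(\mathbf v'+\mathbf v''),$$

where the first two terms refer to the original system of Lemma 7.

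For large $k_0$ and then large $M'$, we thus have a cell vector whose two coordinates in the basis $\mathbf v',\mathbf v''$ are both negative. Together with $\mathbf v'$ and $\mathbf v''$, it spans the plane with non-negative coefficients. Non-negative integer combinations of the three are again cell vectors, and their directions are dense in the circle.

Choose one with positive first component and slope close to $R_*$, and apply Theorem 3. This completes the proof of Theorem 2. ∎

## VI. Summary

Among homogeneous systems, the adiabatic steady state can have a latent heat exactly when the couplings are colder than the spins. Infinite-range forces are not needed. For every real $n>1$, suitable nearest-neighbour models have a latent heat already on the square lattice.

At these transitions the ratio $R$, which equals $-1$ in equilibrium, takes a dense set of real values. In particular, heat can be released while the total entropy rises, as proposed in [3]. If the high-temperature phase is an exact paramagnet, the sharp bound $R\le n-2$ holds, and the effect requires $T>2T_J$. For $T_J<T\le2T_J$ we obtained it from a competition between two kinds of order.

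The construction relies on large auxiliary spin spaces chosen after $n$. It does not decide the order of the transition in the Edwards–Anderson model itself. It also says nothing about the separation of time scales needed to reach the adiabatic state.

## Appendix A

Here we prove Lemma 1. For fixed $c$, write

$$W=Y\sum_j\xi_j,\qquad \xi_j=\frac1K\prod_{i=1}^M\frac{z_1(J_i^0,J_i^1(c,j))}{z_0(J_i^0)} .$$

Let $P_t$, with expectation $E_t$, be the probability law with density proportional to $Y^n\xi^t$, where $\xi$ is one of the $\xi_j$. The $M$ cells are independent and identically distributed under $P_t$. By (4.1),

$$K\,\mathbb EY^n\xi=1,\qquad K\,\mathbb EY^n\xi^n=e^h(1+o(1)). \tag{A.1}$$

The function $\chi(t)=\ln\mathbb Ez_0^{n-t}z_1^t-g_0$ is strictly convex, because $z_1/z_0$ is not constant. It satisfies $\chi(1)=0$ and $\chi(n)=\delta$. Hence

$$\chi'(1)<\frac{\delta}{n-1}<\chi'(n).$$

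Under $P_t$, the law of large numbers gives $M^{-1}\ln\xi\to\chi'(t)-\delta/(n-1)$. So $\xi\to0$ in $P_1$-probability, and $\xi\to\infty$ in $P_n$-probability.

Let $G$ be a function of the couplings that enter $\xi$, and let $G_j$ be its copies. Given $J^0$, the function $K\xi$ is a probability density. Apply (3.2) conditionally on $J^0$, and then Jensen's inequality:

$$\Big\|Y\sum_j\xi_j|G_j|\Big\|_n^n\le C\big(e^hE_n|G|^n+E_1|G|^n\big). \tag{A.2}$$

The choice $G=1$ gives the upper bound on $v$. The lower bounds follow from $\mathbb E[W|J^0]=Y$ and from $W^n\ge Y^n\sum_j\xi_j^n$.

Split $W=W_<+W_>$ according to whether $\xi_j\le1$ or $\xi_j>1$. We have

$$n\,\partial_h\ln(Y\xi)=\frac1{M\delta'}\sum_{i=1}^M\big(n\,\partial_\beta\ln z_1-\partial_\beta g_0\big).$$

The summands have bounded moments of every order. Their mean under $P_n$ is $\partial_\beta\delta=\delta'+o(1)$. Their mean under $P_1$ is zero, because $\mathbb E[\partial_\beta z_1|J^0]=\partial_\beta z_0$. Take $G=n\,\partial_h\ln(Y\xi)-\mathbf 1\{\xi>1\}$ in (A.2). Both terms on the right tend to zero, and so

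$$\|n\,\partial_hW-W_>\|_n=o(1). \tag{A.3}$$

Next, the conditional mean and variance of $W_</Y$ give

$$E_0(W_</Y-1)^2\le P_1(\xi>1)+E_1[\xi;\xi\le1]=o(1).$$

By (3.2), $W_</Y$ is bounded in $L^{n+1}(P_0)$. It follows that $\|W_<-Y\|_n=o(1)$. Also

$$P_0(W_>\ne0)\le KP_0(\xi>1)\le P_1(\xi>1)=o(1).$$

As $q$ is fixed, we conclude that $P_0(\text{open})=o(1)$. The pointwise bound

$$|\omega W-W_>|\le\omega W_<+2Y\,\mathbf 1\{W_>\ne0\}$$

now gives $\|\omega W-W_>\|_n=o(1)$. With (A.3), this proves the first part of (4.4).

For $c\ne c'$ and any $r>0$,

$$\omega\min\{W(c),W(c')\}^n\le\omega r^nY^n+W(c)^n\,\mathbf 1\{W(c')>rY\}.$$

By conditional independence and Markov's inequality, the expectation is at most $r^nP_0(\text{open})+v/r$. Sum over the pairs $c\ne c'$, let $M\to\infty$, and then let $r\to\infty$. This proves the second part of (4.4). ∎

## Appendix B

Here we prove Lemma 7. Let $\sigma$ be an $m\times2$ matrix with orthonormal columns, with $O(m)$ acting from the left. To a vector $x\in\mathbb R^2$ and a strength $t_x\ge0$, associate a group of couplings with

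$$\psi_x(\sigma)=\beta^{-1}\sqrt{mt_x}\;\sigma x .$$

We use the three vectors $a=(1,0)$, $b=(\vartheta,1)$ and $o=(1,1)$.

The function $g$ is smooth and even in each $\sqrt{t_x}$, so it is smooth in the $t_x\ge0$. Its Taylor coefficients at $t=0$ are polynomials in $n$, since $z=1$ there. They can therefore be computed at integer $n$, where

$$e^g=\int\prod_{i=1}^nd\sigma^i\,\exp\sum_xt_xS_x,\qquad S_x=m\sum_{i<j}(\sigma^ix)\cdot(\sigma^jx).$$

Write $[\,\cdot\,]$ for joint cumulants under independent uniform replicas. At $t_a=t_b=0$,

$$\partial_{t_a}\partial_{t_b}g=[S_a,S_b]+t_o[S_a,S_b,S_o]+\tfrac12t_o^2[S_a,S_b,S_o,S_o]+O(t_o^3), \tag{B.1}$$

uniformly for bounded $\vartheta$.

Expand each cumulant over multigraphs on the replicas. A graph with a vertex of odd degree contributes zero, by the symmetry $\sigma^i\to-\sigma^i$. Two distinct double edges also contribute zero, because their overlap matrices are independent. Only cycles and the quadruple edge remain.

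Since $\int d\sigma\,(\sigma x)(\sigma y)^{\sf T}=(x\cdot y)\mathbb 1/m$, a cycle whose edges carry $x_1,\dots,x_k$ contributes

$$m\,(x_1\cdot x_2)(x_2\cdot x_3)\cdots(x_k\cdot x_1).$$

Put $B_m=mn(n-1)/2$. Counting double edges and triangles gives

$$[S_a,S_b]=B_m\vartheta^2,\qquad [S_a,S_b,S_o]=2B_m(n-2)\vartheta(1+\vartheta).$$

The last cumulant in (B.1) is needed only at $\vartheta=0$. A four-cycle then contributes only when $a$ and $b$ lie on opposite edges. There are $n(n-1)(n-2)(n-3)$ such terms, each equal to $m$.

For the quadruple edge, the overlap matrix is the upper $2\times2$ corner of a Haar orthogonal matrix $O$. Its moments are

$$\overline{O_{11}^2}=\frac1m,\qquad \overline{O_{11}^2O_{22}^2}=\frac{m+1}{m(m-1)(m+2)},\qquad \overline{O_{11}O_{12}O_{21}O_{22}}=\frac{-1}{m(m-1)(m+2)} .$$

With $r=O_{11}+O_{12}+O_{21}+O_{22}$, these give

$$m^4[O_{11},O_{22},r,r]=2m^4\Big(\frac1{(m-1)(m+2)}-\frac1{m^2}\Big)=-2m\mu_m,$$

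where $\mu_m=m(m-2)/[(m-1)(m+2)]$. There are $n(n-1)/2$ quadruple edges. Altogether,

$$\tfrac12[S_a,S_b,S_o,S_o]=B_m\big[(n-2)(n-3)-\mu_m\big]+O(\vartheta).$$

Now choose $\vartheta=(2-n)t_o$. Equation (B.1) becomes

$$\partial_{t_a}\partial_{t_b}g=B_m\,(2-n-\mu_m)\,t_o^2+O(t_o^3).$$

Since $n>1$ and $\mu_m\to1$, we can fix $m$ with $2-n-\mu_m<0$. Then fix $t_o>0$ so small that the mixed derivative is negative. By continuity it stays negative for small $t_a,t_b\ge0$. Integrating it over a small square gives (5.2). ∎

## References

[1] A. C. C. Coolen, R. W. Penney and D. Sherrington, Phys. Rev. B **48**, 16116 (1993).

[2] V. Dotsenko, S. Franz and M. Mézard, J. Phys. A **27**, 2351 (1994).

[3] A. E. Allahverdyan, Th. M. Nieuwenhuizen and D. B. Saakian, *Model glasses coupled to two different heat baths*, arXiv:cond-mat/9907090.

[4] D. Sherrington, J. Phys. A **13**, 637 (1980).

[5] E. Gardner and B. Derrida, J. Phys. A **22**, 1975 (1989).

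[6] M. Talagrand, J. Stat. Phys. **126**, 837 (2007).

[7] P. Contucci and E. Mingione, Commun. Math. Phys. **368**, 1323 (2019).

[8] H. Nishimori, *Exact mapping of a spin glass with correlated disorder to the pure Ising model*, arXiv:2602.22657.

[9] R. Kotecký and S. B. Shlosman, Commun. Math. Phys. **83**, 493 (1982).

[10] S. A. Pirogov and Ya. G. Sinai, Theor. Math. Phys. **25**, 1185 (1975); M. Zahradník, Commun. Math. Phys. **93**, 559 (1984).

[11] L. Laanait, A. Messager, S. Miracle-Solé, J. Ruiz and S. Shlosman, Commun. Math. Phys. **140**, 81 (1991).

[12] S. Franz, G. Parisi and F. Ricci-Tersenghi, J. Phys. A **41**, 324011 (2008).

[13] *The local overlap law for the Edwards-Anderson model in high dimension*, arXiv:2612.47098; *Phase transitions in 1D spin glass models with power law interactions with and without a random field*, arXiv:2612.43423.

[14] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

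[15] H. P. Rosenthal, Israel J. Math. **8**, 273 (1970).

[16] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, J. Combin. Theory A **43**, 23 (1986); M. Madiman and P. Tetali, IEEE Trans. Inf. Theory **56**, 2699 (2010).

[17] H. Kesten, *Aspects of first passage percolation*, in Lecture Notes in Mathematics **1180** (Springer, 1986); Á. Timár, Proc. Amer. Math. Soc. **141**, 475 (2013).

[18] C. Borgs and R. Kotecký, J. Stat. Phys. **61**, 79 (1990).

[19] J. Ginibre, Commun. Math. Phys. **16**, 310 (1970); G. S. Sylvester, Commun. Math. Phys. **73**, 105 (1980).
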